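\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}

\newcommand{\F}{\mathbb{F}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\Gab}{\mathrm{Gab}}
\newcommand{\GabDec}{\mathsf{GabDec}}
\newcommand{\MatEq}{\mathsf{MatEq}}
\newcommand{\LFD}{\mathsf{LFD}}

\begin{document}

\title{Under ETH, Decoding Constant-Rate Gabidulin Codes a Constant Fraction Beyond Half the Distance Takes Time $2^{n^{2-o(1)}}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A near-quadratic exponent for Gabidulin decoding under ETH}
\institute{}
\maketitle

\begin{abstract}
Let $q$ be a fixed prime power, and let $R$ and $\rho$ be fixed rationals with $0<R<1$ and $(1-R)/2<\rho<1-R$. We consider the problem of deciding whether a word is within rank distance $\rho n$ of a Gabidulin code of length $n$ and rate $R$ over $\F_{q^m}$. Under the Exponential Time Hypothesis (ETH), we prove that it cannot be solved in worst-case time $2^{n^{2-\varepsilon}}$ for any $\varepsilon>0$, even when $m=O(n)$. Exhaustive search takes time $2^{O(n^2)}$, so its quadratic exponent is essentially optimal at every relative radius strictly between the unique-decoding radius and the covering radius. Under ETH, the same reduction excludes a polynomial-time decoder that corrects $(\log n)^{1/2+\varepsilon}$ errors beyond the unique-decoding radius for all Gabidulin codes of rate $R$. Hardness of Gabidulin decoding was previously known in dimension one at radius $n-2$. Our reduction is deterministic and fits $n^{2-\varepsilon}$ clauses into a code of length $n$. Its main step writes arbitrary matrices into codewords that lie just beyond half the distance from a fixed word. These codewords come from walks of constant length in the Ramanujan complexes of Lubotzky, Samuels and Vishne. The codes obtained are not square: $m/n$ is a large constant.
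\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Context and motivation}

A Gabidulin code \cite{Del78,Gab85} of length $n$ and dimension $k$ has a polynomial-time decoder up to rank distance $(n-k)/2$, and every word is within distance $n-k$ of it. Between these two radii, the known general decoders guess part of the error and then decode uniquely \cite{RJB+20}. At constant rate, and a constant fraction beyond the first radius, this costs $q^{\Theta(n^2)}$ operations. A quadratic exponent of this kind is the main attraction of the rank metric in cryptography, since Hamming decoding never needs more than $2^n$ trials. The Faure--Loidreau scheme \cite{FL05} and LIGA \cite{RPW21} were designed around the difficulty of decoding Gabidulin codes in this range.

There has been little evidence that such a cost is necessary. Wachter-Zeh \cite{WZ13} and Raviv and Wachter-Zeh \cite{RWZ16} found balls containing exponentially many codewords. This prevents listing the codewords, but not finding one of them. Gaborit \cite{Gab26} recently proved that decoding is NP-complete for $k=1$ at radius $n-2$. He asked how far the radius can be lowered, whether the dimension can be raised, and what happens for square codes. His reduction turns $L$ clauses into a code of length $\Theta(L^2)$, so under ETH it gives the lower bound $2^{\Omega(\sqrt n)}$.

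To our knowledge, no lower bound beyond $2^{\Omega(n)}$ has appeared even for arbitrary $\F_{q^m}$-linear codes. The randomized reduction of Gaborit and Z\'emor \cite{GZ16} starts from Hamming decoding in the same length, and so cannot give more. Gandikota, Jha and Venkitesh \cite{GJV26} prove NP-hardness for general codes at every rate.

We show that, under ETH, the exponent is $n^{2-o(1)}$. This holds for Gabidulin codes themselves, at every constant rate and at every constant relative radius strictly between the two easy ones.

\subsection{The idea of the method}

When $m=O(n)$, a decoding instance has only $O(n^2)$ bits. The reduction must therefore have almost linear size. Three observations make this possible.

\emph{First, a few matrix equations can hold a large formula.} One product of $u\times u$ matrices contains $u^{2-o(1)}$ independent scalar products. This is Strassen's result \cite{Str87}, and it can be obtained from Behrend's sphere argument \cite{Beh46}. We check that all the surrounding bookkeeping can be done with few maps of the form $Z\mapsto AZB$.

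\emph{Second, a block-diagonal codeword tests implications.} As in \cite{Gab26}, we read the received word as a linear map and look for a large subspace $V$ on which it equals a codeword. Suppose that the codeword acts by separate, freely chosen matrices on several summands of the field. Each summand then says that one prescribed linear function on $V$ is determined by another. Seven conditions of this form can force $V$ to be the graph of a solution of our matrix equations.

\emph{Third, nearby codewords come from a Ramanujan complex.} Write $\bar x=x^{q^h}$ on $\F_{q^{2h}}$. The word $x\mapsto\bar x$ agrees with many scalar maps on subspaces of half dimension, which is the basic example of \cite{RWZ16}. We replace the scalars by fractions $\bar a^{-1}a$ of $q$-polynomials and clear all denominators with one fixed polynomial. The admissible $a$ include all short products of generators of a Cartwright--Steger group \cite{CS98}. The congruence quotients of this group are Ramanujan \cite{LSV05}, so products of constant length already realize every choice of the seven matrices.

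The reduction is the chain
\[
\textsf{3-SAT}\longrightarrow\MatEq\longrightarrow\LFD\longrightarrow\GabDec .
\]
Its last step follows the strategy of Dumer, Micciancio and Sudan \cite{DMS03}, who map the codewords in a small ball onto all possible witnesses. Cheng and Wan \cite{CW12} made that strategy deterministic with Weil's character sum bound. Here the Ramanujan property plays the part of Weil's bound.

\subsection{Contributions and organization}

Let $t$ be the radius and put $\nu=\min\{k,\,2t-(n-k)\}$. For fixed $q$, and provided $n-k-t=\Omega(n)$, Theorem~\ref{thm:main} encodes $\nu^{2-\varepsilon}$ clauses into a decoding instance with exactly the parameters $(n,k,t)$ and with $m=O(n)$. At constant rate and under ETH, this gives the lower bound $2^{n^{2-o(1)}}$ (Corollary~\ref{cor:main}) and excludes polynomial time from $(\log n)^{1/2+\varepsilon}$ additional errors on (Corollary~\ref{cor:small}). The near-quadratic exponent passes to rank syndrome decoding and rank minimum distance (Corollary~\ref{cor:rsd}). This answers the questions of \cite{Gab26} on radius and dimension for all constant rates and relative radii. It does not answer the question on square codes.

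\emph{Organization.} Section~\ref{sec:prelim} defines the problems and Section~\ref{sec:overview} states the theorem. The three reductions occupy Sections~\ref{sec:sat}--\ref{sec:gab}. Their only deep ingredient is the cited Theorem~\ref{thm:lsv}. Consequences and remaining questions follow in Sections~\ref{sec:cons} and~\ref{sec:disc}.

\section{Background and preliminaries}\label{sec:prelim}

\subsection{Background: known problems}

The prime power $q$ is a constant. The rank $\rk(y)$ of $y\in\F_{q^m}^n$ is the $\F_q$-dimension of the span of its coordinates. For $g\in\F_{q^m}^n$ of rank $n$, the code $\Gab(g,k)$ consists of the vectors $f(g)=(f(g_1),\dots,f(g_n))$, where $f=\sum_{i<k}f_iX^{q^i}$ is a $q$-polynomial over $\F_{q^m}$ of $q$-degree less than $k$. Its minimum distance is $n-k+1$.

We use three standard facts \cite{Ore33,Gab85}.
\begin{itemize}
\item A Moore matrix $(x_j^{q^i})_{0\le i<k,\,j}$ has full rank when the $x_j$ are $\F_q$-independent. Hence a $q$-polynomial of $q$-degree less than $k$ is determined by its values on a space of dimension $k$. Its coefficients lie in any field containing that space and those values.
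\item The dual of $\Gab(g,k)$ is $\Gab(g',n-k)$ for a vector $g'$ computable in polynomial time.
\item Under composition, the $q$-polynomials over a finite field form a ring with Euclidean division on both sides.
\end{itemize}
Extension fields, embeddings and normal bases can be computed in deterministic polynomial time \cite{Sho90,Len91}.

\begin{definition}[$\GabDec$]
The input is a code $\Gab(g,k)$ over $\F_{q^m}$, a word $y\in\F_{q^m}^n$ and an integer $t$. The question is whether $\rk(y-c)\le t$ for some codeword $c$. The \emph{excess} and the \emph{gap} of the instance are
\[
e=2t-(n-k),\qquad \Delta=n-k-t,\qquad\text{so that}\quad n=k+2\Delta+e .
\]
\end{definition}

The problem is in P when $e\le0$ or $\Delta\le0$. The same question for an arbitrary $\F_{q^m}$-linear code is rank syndrome decoding ($\mathsf{RSD}$). Rank minimum distance ($\mathsf{RMD}$) asks whether such a code has a non-zero word of rank at most $t$.

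By the sparsification lemma \cite{IPZ01}, ETH implies that 3-SAT with $L$ clauses cannot be solved in deterministic time $2^{o(L)}$. We use ETH only in this form.

\subsection{Preliminaries: agreement spaces and the LFD pivot problem}

Following \cite{Gab26}, we call $G=\langle g_1,\dots,g_n\rangle_{\F_q}$ the \emph{support}, and we identify $y$ with the $\F_q$-linear map $\tilde y:G\to\F_{q^m}$ sending $g_j$ to $y_j$. By the rank theorem,
\[
\rk(y-f(g))=n-\dim_{\F_q}\Ker(\tilde y-f).
\]
We call $\Ker(\tilde y-f)\subset G$ the \emph{agreement space} of $f$. An instance is thus specified by $G$, $\tilde y$, $k$ and $t$, and it asks for an agreement space of dimension at least $n-t$. The next lemma is a deterministic form of the guessing algorithm of \cite{RJB+20}.

\begin{lemma}\label{lem:upper}
For $e,\Delta>0$, $\GabDec$ can be solved in time $q^{en}m^{O(1)}$.
\end{lemma}

\begin{proof}
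A subspace of dimension $n-t$ on which $f$ equals $\tilde y$ lies in one of the at most $q^{en}$ subspaces of $G$ of codimension $e$. On that subspace the error has rank at most $t-e=(n-e-k)/2$, so unique decoding finds $f$.\qed
\end{proof}

The two intermediate problems are stated over $\F_Q$, where from now on
\[
Q=q^7 .
\]

\begin{definition}[$\MatEq$]
The input is a system of equations $\Psi=0$ in unknown square matrices $Z_i$ over $\F_Q$. Each $\Psi$ is a sum of monomials $A$, $AZ_iB$ or $AZ_iBZ_jC$ with given matrices $A,B,C$. The question is whether the system has a solution. It has \emph{order} $u$ if no matrix has more than $u$ rows or columns, and its \emph{length} is the total number of monomials.
\end{definition}

\begin{definition}[Linear Functional Dependencies, $\LFD$]
The input consists of integers $0\le b\le s$ and endomorphisms $P_1,Y_1,\dots,P_7,Y_7$ of $\F_Q^s$, with $P_7$ the identity. The question is whether some $\F_Q$-subspace $V$ of dimension at least $b$ satisfies
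\[
P_iv=0\ \Longrightarrow\ Y_iv=0\qquad(v\in V,\ 1\le i\le 7).
\]
\end{definition}

The $i$-th implication holds exactly when $Y_i=X_iP_i$ on $V$ for some endomorphism $X_i$ of $\F_Q^s$. The seventh always holds. It is there to make $(P_1,\dots,P_7)$ injective.

\section{Main result and overview of the reduction}\label{sec:overview}

\begin{theorem}\label{thm:main}
Fix a prime power $q$ and $\delta,\varepsilon\in(0,1)$. There are a constant $\nu_0$ and a deterministic algorithm with the following property. Its input consists of integers $n,k,t$ such that
\[
n-k-t\ge\delta n\qquad\text{and}\qquad\nu:=\min\{k,\ 2t-(n-k)\}\ge\nu_0 ,
\]
and of a 3-SAT formula with at most $\nu^{2-\varepsilon}$ clauses. In time polynomial in $n$, it outputs a Gabidulin code of length $n$ and dimension $k$ over $\F_{q^m}$, with $m\le4^{1/\delta}q^7n$, and a word $y$. The formula is satisfiable if and only if $y$ is within rank distance $t$ of the code.
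\end{theorem}

The theorem is unconditional. ETH enters only in Section~\ref{sec:cons}.

\paragraph{From $\textsf{3-SAT}$ to $\MatEq$.} We store the values of all occurrences of variables in one matrix of order about $\sqrt L$. Entrywise products and permutations of entries then check all clauses at once, and both can be expressed by short systems.

\paragraph{From $\MatEq$ to $\LFD$.} Five implications force $V$ to be the graph of many copies of one matrix $Z$. A sixth connects these copies so that they evaluate the equations at $Z$.

\paragraph{From $\LFD$ to $\GabDec$.} The support is the sum of a large field $E$ and a small copy of $\F_Q^s$. The part $E$ places the radius near half the distance and forces every close codeword to be block diagonal on the small part. The blocks are the maps $X_i$. Two padding steps then produce the prescribed values of $n$, $k$ and $t$.

\section{From $\textsf{3-SAT}$ to $\MatEq$}\label{sec:sat}

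Fix an integer $D\ge1$. Implied constants in this section depend on $D$. For a formula with $L\ge1$ clauses, let $w$ be the least power of two with $w^{2D}\ge3L$, and write $[w]=\{0,\dots,w-1\}$. An \emph{array} is a matrix with rows and columns indexed by $[w]^D$. All matrices will have order at most $(3w)^D=O(\sqrt L)$.

We compute with matrices by introducing new unknowns one at a time, each defined by an equation in terms of earlier ones. The \emph{cost} of an operation is the total length of these equations.

\begin{lemma}\label{lem:had}
The entrywise product $a\odot a'$ of two arrays has cost $O(w^6)$.
\end{lemma}

\begin{proof}
We need two kinds of linear operations.

\emph{Re-indexing.} The space of square matrices indexed by $I_1\times\dots\times I_D$ is the tensor product of the spaces indexed by the $I_l$. If $|I|,|I'|\le3w$, every linear map from $I\times I$ matrices to $I'\times I'$ matrices is a sum of $O(w^4)$ maps $Z\mapsto AZB$. Tensoring $A$ and $B$ with identity matrices applies it to one factor. Applying it to all $D$ factors in turn costs $O(w^4)$.

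\emph{Masking.} For $Z$ indexed by $[3w]^D$, let $Z^{(l,c)}$ keep the entries $(x,y)$ with $\sum_{i\le l}(x_i-y_i)^2=c$ and replace the others by zero. Let $\Pi_{l,\alpha}$ be the diagonal projection onto the indices $x$ with $x_l=\alpha$. Then
\[
Z^{(l,c)}=\sum_{\alpha,\alpha'\in[3w]}\Pi_{l,\alpha}\,Z^{(l-1,\,c-(\alpha-\alpha')^2)}\,\Pi_{l,\alpha'} .
\]
Only $O(w^2)$ values of $c$ occur. Hence all the matrices $Z^{[c]}:=Z^{(D,c)}$ together cost $O(w^4)$.

Let $\mathbf e_{x,y}$ denote the matrix units. By re-indexing we obtain
\[
A=\sum_{x,v\in[w]^D}a_{x,v}\,\mathbf e_{x,\,x+v},\qquad
B=\sum_{x,v\in[w]^D}a'_{x,v}\,\mathbf e_{x+v,\,x+2v}.
\]
We then form $C=\sum_c\bigl(A^{[c]}B^{[c]}\bigr)^{[4c]}$, at cost $O(w^6)$. A term $A_{x,y}B_{y,z}$ contributes to $C_{x,z}$ exactly when
\[
\|y-x\|^2=\|z-y\|^2=\tfrac14\|z-x\|^2 .
\]
These are equalities between real numbers. By the parallelogram law they hold if and only if $y-x=z-y$. Thus $C_{x,x+2v}=a_{x,v}a'_{x,v}$, and one more re-indexing gives $a\odot a'$.\qed
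\end{proof}

\begin{lemma}\label{lem:perm}
Any given permutation of the entries of an array has cost $O(w^6\log w)$.
\end{lemma}

\begin{proof}
Positions are strings of $\lambda=2D\log_2w$ bits. The Bene\v{s} network \cite{Ben65} writes the permutation, in polynomial time, as a product of $2\lambda-1$ layers. Each layer exchanges some of the pairs of positions that differ in one fixed bit. Let $Z'$ be obtained from $Z$ by flipping that bit everywhere, which permutes the rows or the columns. The layer is $Z\mapsto Z+W\odot(Z'-Z)$, where the constant array $W$ is the indicator of the exchanged positions. Apply Lemma~\ref{lem:had}.\qed
\end{proof}

\begin{proposition}\label{prop:sat}
For fixed $D$, a formula with $L$ clauses reduces in deterministic polynomial time to an instance of $\MatEq$ of order $O(\sqrt L)$ and length $O(L^{4/D})$.
\end{proposition}

\begin{proof}
Give each of the $3L$ occurrences of a variable its own position in an unknown array $Z$. Let $\pi_0$ permute cyclically the occurrences of each variable, and let $\pi_1$ rotate the three positions of each clause. Both fix the unused positions. Let $W$ be the array with $1$ at the positive occurrences and $0$ elsewhere, and put $U=Z-W$. We impose
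\[
Z\odot Z=Z,\qquad \pi_0Z=Z,\qquad U\odot\pi_1U\odot\pi_1^2U=0 .
\]
The first two equations say that the used entries of $Z$ describe a Boolean assignment. At a used position, $U$ then vanishes exactly when the literal is true. So the third equation says that every clause has a true literal and that the unused entries are zero. The length is $O(w^6\log w)$, and $w=O(L^{1/(2D)})$.\qed
\end{proof}

\section{From $\MatEq$ to $\LFD$}\label{sec:lfd}

The number of implications must not grow with the system. We use the familiar fact that a shift and its transpose generate a full matrix algebra.

\begin{proposition}\label{prop:lfd}
An instance of $\MatEq$ of order $u$ and length $N$ reduces in deterministic polynomial time to an instance of $\LFD$ with $4\le s=O(N^2u)$.
\end{proposition}

\begin{proof}
There are at most $2N$ unknowns. Regard them as diagonal blocks of one unknown $Z$ of order $u'=2Nu$, and absorb the extraction of the blocks into the coefficients. Add zero columns so that every equation has $u'$ columns. Number the occurrences of $Z$ in the system from $1$ to $N'$, where $N'\le2N$.

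Let $H=(\F_Q^{u'})^{N'+1}$, with elements $\xi=(\xi_0,\dots,\xi_{N'})$, and let $T$ be the block shift $\xi\mapsto(0,\xi_0,\dots,\xi_{N'-1})$. We take $\F_Q^s=H^4$, with elements $(\xi,\xi',\eta,\eta')$, and $b=2\dim H$. Any homogeneous linear system on $H^4$ defines the kernel of an endomorphism, so it can serve as either side of an implication. The first five implications are
\begin{gather*}
\xi=0\Rightarrow\eta=0,\qquad \xi'=0\Rightarrow\eta'=0,\qquad \xi=\xi'\Rightarrow\eta=\eta',\\
\xi=T\xi'\Rightarrow\eta=T\eta',\qquad \xi=T^{\top}\xi'\Rightarrow\eta=T^{\top}\eta' .
\end{gather*}
Let $\dim V\ge b$. The first two hold if and only if
\[
V=\{(\xi,\xi',\mathcal Z\xi,\mathcal Z'\xi'):\xi,\xi'\in H\}
\]
for some endomorphisms $\mathcal Z,\mathcal Z'$ of $H$. The third then says $\mathcal Z=\mathcal Z'$. The last two say that $\mathcal Z$ commutes with $T$ and $T^\top$, that is, $\mathcal Z=\operatorname{diag}(Z,\dots,Z)$ for some $Z$.

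For the sixth implication, attach conditions and a value to each monomial:
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{monomial}&\text{conditions}&\text{value}\\ \hline
A&\text{none}&A\xi_0\\
AZB,\ \text{occurrence }l&\xi_l=B\xi_0&A\eta_l\\
AZBZC,\ \text{occurrences }l,l'&\xi_{l'}=C\xi_0,\ \ \xi_l=B\eta_{l'}&A\eta_l
\end{array}
\]
The premise is the conjunction of all the conditions. The conclusion is that, in each equation, the values add up to zero. On $V$ we have $\eta_l=Z\xi_l$. Hence every $\xi_0$ extends to exactly one $\xi$ satisfying the premise, and the conclusion for an equation $\Psi$ reads $\Psi(Z)\xi_0=0$. The sixth implication therefore holds if and only if $Z$ solves the system. Finally, let $P_7$ be the identity and $Y_7=0$.\qed
\end{proof}

\section{From $\LFD$ to $\GabDec$}\label{sec:gab}

\subsection{What has to be shown}

Take an instance of $\LFD$ with $s\ge2$. Choose a positive integer $r\equiv1\pmod{2(Q-1)}$ and put
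\[
d=2s,\qquad h=7sr,\qquad \ell=112 .
\]

\begin{proposition}\label{prop:gab}
Let $k$ be an integer with $7\ell d<k\le h/2$. In deterministic time polynomial in $h$, one can construct an equivalent instance of $\GabDec$ with dimension $k$ and
\[
n=2h+7s,\qquad n-t=h+7b,\qquad m=2h(Q-1).
\]
\end{proposition}

The required agreement is meant to split into $h$ dimensions inside a field $E$ of degree $2h$, and $7b$ dimensions coming from $V$. We shall show that agreement $h$ on $E$ is compatible with every choice of the $X_i$ (Lemma~\ref{lem:blocks}), and that it cannot be exceeded (Lemma~\ref{lem:cap}).

\subsection{The fields}

There are $(q^7-q)/7\ge18$ conjugacy classes over $\F_q$ in $\F_Q\setminus\F_q$. Choose $\beta_0,\dots,\beta_7$ in eight different classes. Consider the tower
\[
F=\F_{Q^d}\ \subset\ E=\F_{Q^{dr}}=\F_{q^{2h}}\ \subset\ K=\F_{q^{2h(Q-1)}}
\]
and the $\F_Q$-linear maps
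\[
\tau:x\mapsto x^Q,\qquad J=\tau^s,\qquad z=\tau^d=J^2,\qquad\sigma=z^r .
\]
For $x\in E$ write $\bar x=x^{q^h}$. Since $r$ is odd, this involution agrees with $J$ on $F$. For a polynomial $a$ over $E$, let $\bar a$ have the conjugate coefficients.

The map $\sigma$ generates the Galois group of $K/E$ and has order $Q-1$. So $K$ is the direct sum of the spaces $K_\beta=\Ker(\sigma-\beta)$ for $\beta\in\F_Q^*$, and $K_1=E$. For $1\le i\le7$ put
\[
F_i=\Ker(z-\beta_i)\subset K .
\]
This is an $F$-space of dimension one, stable under $\tau$. It lies in $K_{\beta_i}$ because $\beta_i^r=\beta_i$.

Over $\F_{Q^s}$, the space $F_i$ is a plane and $J$ is linear on it. It is not a scalar there, since it does not commute with $F$. Choose an $\F_{Q^s}$-line $S_i\subset F_i$ which $J$ does not preserve. Then
\[
F_i=S_i\oplus JS_i .
\]
Fix $\F_Q$-linear isomorphisms $\epsilon_i:\F_Q^s\to S_i$.

\subsection{The code and the received word}

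Define $\iota:\F_Q^s\to K$ by $\iota(v)=\sum_{i=1}^7\epsilon_i(P_iv)$. The summands lie in distinct eigenspaces of $\sigma$, all different from $E$, and $P_7$ is injective. Hence $\iota$ is injective and the support
\[
G=E\oplus\iota(\F_Q^s)
\]
has dimension $2h+7s$ over $\F_q$. Let
\[
M=(z-\beta_0)^\ell ,
\]
a $q$-polynomial of $q$-degree $7\ell d$. It acts on $F_i$ as the non-zero scalar $\mu_i=(\beta_i-\beta_0)^\ell$. It is bijective on $E$, because $z^r=1$ there while $\beta_0^r=\beta_0\ne1$. The received word is
\begin{equation}\label{eq:word}
\tilde y\bigl(x+\iota(v)\bigr)=M(\bar x)+\sum_{i=1}^7\Bigl(\mu_i\,\epsilon_i(P_iv)+J\epsilon_i(Y_iv)\Bigr)
\end{equation}
for $x\in E$ and $v\in\F_Q^s$. Both $G$ and $\tilde y$ are computed by linear algebra in $K$.

\subsection{Codewords with prescribed blocks}

Let $\mathcal A$ be the ring of Laurent polynomials in $\tau$ over $F$, with $\tau c=c^Q\tau$. Its center is $\F_Q[z,z^{-1}]$, and its ring of fractions $\mathcal D$ is a cyclic division algebra of degree $d$ over $\F_Q(z)$. The ring $\mathcal A$ acts on $E$ and on each $F_i$. The latter action identifies $\mathcal A/(z-\beta_i)$ with $\operatorname{End}_{\F_Q}(F_i)$.

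Put $\omega=1-\beta_0z^{-1}$. Call $1-c\tau^{-1}$ a \emph{generator} if $c\in F$ has norm $\beta_0$ over $\F_Q$. Then $(c\tau^{-1})^d=\beta_0z^{-1}$, so every generator divides $\omega$ and acts invertibly on $E$ and on the $F_i$. Let $\Gamma\subset\mathcal D^*/\F_Q(z)^*$ be the group they generate. Let $\Gamma'$ be its image in $\prod_{i=1}^7\mathrm{PGL}(F_i)$, where each factor is $\mathrm{PGL}_d(\F_Q)$.

\begin{theorem}[Cartwright--Steger \cite{CS98}; Lubotzky--Samuels--Vishne \cite{LSV05}]\label{thm:lsv}
\begin{enumerate}
\item $\Gamma$ acts simply transitively on the vertices of the building of $\mathrm{PGL}_d$ at the place $z=\beta_0$. The set $\Sigma\subset\Gamma$ sending the base vertex to its neighbors of type $s$ has $\binom ds_Q\ge Q^{s^2}$ elements. Each is represented by a product $a$ of $s$ generators such that $aa^*=\omega$ for another product $a^*$ of $s$ generators.
\item $\Gamma'$ contains $\prod_{i=1}^7\mathrm{PSL}(F_i)$.
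\item The quotient of the building by the kernel of $\Gamma\to\Gamma'$ is Ramanujan. In particular, the operator $\mathcal T\varphi(\gamma)=\sum_{a\in\Sigma}\varphi(\gamma a)$ on complex functions on $\Gamma'$ has an orthonormal eigenbasis of the following form. Each member is either a multiple of a one-dimensional character of $\Gamma'$, with eigenvalue $\pm|\Sigma|$, or has an eigenvalue of modulus at most $\Lambda=\binom ds Q^{s^2/2}$.
\end{enumerate}
\end{theorem}

Here $\binom ds_Q$ is the Gaussian binomial coefficient and $\binom ds$ the ordinary one. The cited papers take $\beta_0=1$; replacing $\tau$ by $c^{-1}\tau$, for $c$ of norm $\beta_0$, gives our setting. The level is the ideal generated by $\prod_{i=1}^7(z-\beta_i)$. Part~2 is strong approximation \cite{Pra77} for the elements of reduced norm one. It applies because every such element that is integral away from $z=\beta_0$, and congruent to $1$ modulo $\tau^{-1}$ at infinity, lies in $\Gamma$. Part~3 holds at every level \cite[Sect.~6]{LSV05}. It rests on Lafforgue's theorem \cite{Laf02} and on the Jacquet--Langlands correspondence in positive characteristic \cite{BR17}.

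\begin{lemma}\label{lem:walk}
Every $\gamma\in\prod_i\mathrm{PSL}(F_i)$ is the image of a product of exactly $\ell=112$ elements of $\Sigma$.
\end{lemma}

\begin{proof}
The number of such products is $\sum_\varphi\lambda_\varphi^\ell\,\varphi(1)\overline{\varphi(\gamma)}$, where $\varphi$ runs over the eigenbasis and $\lambda_\varphi$ is its eigenvalue. The group $\prod_i\mathrm{PSL}(F_i)$ is perfect, so every one-dimensional character is $1$ at $\gamma$. As $\ell$ is even, each character in the basis contributes $|\Sigma|^\ell/|\Gamma'|$. By Cauchy--Schwarz, the other terms contribute at most $\Lambda^\ell$ in modulus.

Since $Q\ge128$ and $s\ge2$, we have $\Lambda/|\Sigma|\le4^sQ^{-s^2/2}\le Q^{-s^2/4}$. The eigenvalue $|\Sigma|$ of the constant function therefore comes from at least one character. Moreover $|\Gamma'|<Q^{7d^2}=Q^{28s^2}$, so $(\Lambda/|\Sigma|)^{112}<1/|\Gamma'|$. The count is positive.\qed
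\end{proof}

\begin{lemma}\label{lem:blocks}
Let $X_1,\dots,X_7$ be any endomorphisms of $\F_Q^s$. There is a $q$-polynomial $f$ over $F$, of $q$-degree at most $7\ell d$, such that
\begin{enumerate}
\item $f(x)=M(\bar x)$ on a subspace of $E$ of $\F_q$-dimension $h$;
\item $f(\epsilon_i(v))=\mu_i\epsilon_i(v)+J\epsilon_i(X_iv)$ for all $v\in\F_Q^s$ and all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Transport $X_i$ to $S_i$ by $\epsilon_i$, and put $c_i=\beta_i/\mu_i$. Define a unipotent map $A_i$ on $F_i=S_i\oplus JS_i$ by
\[
A_ix=x,\qquad A_iJx=Jx-c_iX_ix\qquad(x\in S_i).
\]
Then $A_i^{-1}JA_ix=Jx+c_iX_ix$ for $x\in S_i$.

By Lemma~\ref{lem:walk}, some product $a=a_1\cdots a_\ell$ of representatives of elements of $\Sigma$ acts on each $F_i$ as a scalar multiple of $A_i$. Put $a^*=a_\ell^*\cdots a_1^*$, so that $aa^*=\omega^\ell$. Both $a$ and $a^*$ are polynomials of degree $\ell s$ in $\tau^{-1}$. Hence
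\[
f=z^\ell\,\overline{a^*}\,a=M\,\bar a^{-1}a
\]
is a polynomial in $\tau$ of degree at most $\ell d$.

For $x\in E$ we have $M(\bar x)-f(x)=M\bar a^{-1}\bigl(\overline{a(x)}-a(x)\bigr)$. This vanishes when $a(x)\in\F_{q^h}$. Since $a$ is bijective on $E$, the first claim follows.

On $F_i$ we have $\bar a=JaJ^{-1}$ and $J^{-1}=\beta_i^{-1}J$. The scalar relating $a$ to $A_i$ cancels in $\bar a^{-1}a$. So for $x\in S_i$,
\[
f(x)=\mu_i\beta_i^{-1}JA_i^{-1}JA_ix=\mu_i\beta_i^{-1}J(Jx+c_iX_ix)=\mu_ix+JX_ix ,
\]
which is the second claim.\qed
\end{proof}

The reduction never has to find $a$ or $f$. Only their existence is used.

\subsection{The shape of close codewords}

A codeword might try to make up for a small $V$ by agreeing on more than half of $E$. The next lemma excludes this.

\begin{lemma}\label{lem:cap}
For every $q$-polynomial $f$ over $E$ of $q$-degree less than $k$, the space $\{x\in E:M(\bar x)=f(x)\}$ has $\F_q$-dimension at most $h$.
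\end{lemma}

\begin{proof}
Run Euclid's algorithm by column operations on the row $(M,-f)$. It gives an invertible $2\times2$ matrix $\Omega$ of $q$-polynomials over $E$ with $(M,-f)\,\Omega=(c,0)$. The $q$-degrees of the successive quotients add up to less than $k$, so all entries of $\Omega$ and $\Omega^{-1}$ have $q$-degree less than $k$. The polynomial $c$ is a left factor of $M$. It is therefore surjective on $E$, and hence injective.

Suppose $M(\bar x)=f(x)$, and put $(\xi',\xi)^\top=\Omega^{-1}(\bar x,x)^\top$. Then $c(\xi')=0$, so $\xi'=0$. Let $(p_1,p_2)^\top$ be the second column of $\Omega$ and $(p_3,p_4)$ the second row of $\Omega^{-1}$. We get
\[
\bar x=p_1(\xi),\qquad x=p_2(\xi),\qquad \xi=p_3(\bar x)+p_4(x).
\]
Conjugating the last equality and substituting the first two gives
\[
\xi^{q^h}=(\bar p_3\circ p_2+\bar p_4\circ p_1)(\xi).
\]
The right side has $q$-degree at most $2k-2<h$. So there are at most $q^h$ values of $\xi$, and $\xi$ determines $x$.\qed
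\end{proof}

\begin{proof}[of Proposition~\ref{prop:gab}]
Let $V$ solve the $\LFD$ instance. Choose $X_i$ with $Y_i=X_iP_i$ on $V$, and take $f$ from Lemma~\ref{lem:blocks}. By \eqref{eq:word}, $f$ equals $\tilde y$ on $\iota(V)$ and on an $h$-dimensional subspace of $E$. Its agreement space has dimension at least $h+7b$.

Conversely, let $f$ be a $q$-polynomial over $K$ of $q$-degree less than $k$ whose agreement space $W$ has dimension at least $h+7b$. Then $\dim(W\cap E)\ge h-7s\ge k$, and $f$ maps $W\cap E$ into $E$. So $f$ has coefficients in $E$, and Lemma~\ref{lem:cap} gives $\dim(W\cap E)\le h$. It follows that
\[
V_0=\{v\in\F_Q^s: x+\iota(v)\in W\text{ for some }x\in E\}
\]
has $\F_q$-dimension at least $7b$.

A term $cX^{q^j}$ with $c\in E$ maps $K_\beta$ into $K_{\beta^{q^j}}$. For $\beta\in\{1,\beta_1,\dots,\beta_7\}$, the equality $\beta^{q^j}=\beta_i$ holds exactly when $\beta=\beta_i$ and $7\mid j$. Let $f_0$ be the sum of the terms of $f$ with $7\mid j$; it is $\F_Q$-linear. Taking the component of the equality $f=\tilde y$ in $K_{\beta_i}$ gives
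\[
f_0(\epsilon_i(P_iv))=\mu_i\epsilon_i(P_iv)+J\epsilon_i(Y_iv)\qquad(v\in V_0).
\]
Both sides are $\F_Q$-linear in $v$. The identity therefore holds on the $\F_Q$-span $V$ of $V_0$, which has dimension at least $b$. If $v\in V$ and $P_iv=0$, it gives $Y_iv=0$.\qed
\end{proof}

\subsection{Changing the radius and the dimension}

Raising the dimension may create solutions unrelated to the original instance, as noted in \cite{Gab26}. A small step taken in a new extension field creates none.

\begin{lemma}\label{lem:pad}
Consider an instance of $\GabDec$ over $K=\F_{q^m}$ with parameters $(k,\Delta,e)$, and let $1\le j\le\Delta$. In deterministic polynomial time one can construct equivalent instances with parameters
\begin{enumerate}
\item $(k,\Delta,e+j)$, over $\F_{q^{4m}}$;
\item $(k+j,\Delta,e)$, over $\F_{q^{3m}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $j\le n\le m$.

1. Let $K\subset K'\subset K''$ be successive quadratic extensions. Choose $\theta\in K''\setminus K'$ and a $j$-dimensional $\F_q$-space $B\subset K'$ with $B\cap K=0$. Take the support $G\oplus B$, the word $x+x'\mapsto\tilde y(x)+\theta x'$ and the radius $t+j$. The required agreement is still $n-t$, so old solutions remain solutions.

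A new solution $f$ agrees with $\tilde y$ on a subspace of $G$ of dimension at least $n-t-j\ge k$. Its coefficients thus lie in $K$, and its values on $G\oplus B$ lie in $K'$. Agreement at $x+x'$ then forces $x'=0$, so $f$ solves the old instance.

2. Let $\Gab(g',n-k)$ be the dual code and $H\subset K$ its support. Let $K'/K$ be a cubic extension, with Galois group generated by $\psi$ and with a normal basis generated by $\theta$. Then $1,\theta,\psi\theta$ are independent over $K$. Extend $g'$ to $g''$ by a basis of a $j$-dimensional $\F_q$-space $B\subset K\theta$. The new code is the dual of $\Gab(g'',n-k)$ over $K'$, a Gabidulin code of length $n+j$ and dimension $k+j$. The new word is $(y,0)$ and the radius is still $t$. An old error, extended by zeros, is a new error.

Conversely, let $c\in K'^{\,n+j}$ have rank at most $t$ and the same syndrome as $(y,0)$. Encode it as $\mathbf c=\sum_lc_l\otimes g''_l\in K'\otimes_{\F_q}K'$. The syndrome is the image of $\mathbf c$ under
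\[
\alpha\otimes x\longmapsto(\alpha x^{q^i})_{0\le i<n-k},
\]
and its entries lie in $K$. Let $U\subset H\oplus B$ be the least subspace with $\mathbf c\in K'\otimes U$. Its dimension is $\rk(c)$. Since $\psi$ fixes $U\cap H$, we have $\dim(U+\psi U)\le t+j\le n-k$. The syndrome map is therefore injective on $K'\otimes(U+\psi U)$, by the rank of Moore matrices.

The tensors $\mathbf c$ and $(\psi\otimes\psi)\mathbf c$ lie in that space and have the same syndrome, so they are equal. Hence $U=\psi U\subset(H\oplus B)\cap(H\oplus\psi B)=H$. Thus the last $j$ coordinates of $c$ vanish, and the others are fixed by $\psi$. So $c$ is an error for the old instance.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $(k,\Delta,e)$ be the prescribed parameters, and let the formula have $L\le\nu^{2-\varepsilon}$ clauses. Choose $D$ with $(2-\varepsilon)(1/2+8/D)<1$. Propositions~\ref{prop:sat} and~\ref{prop:lfd} give an equivalent instance of $\LFD$ with
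\[
s=O(L^{1/2+8/D})=o(\nu).
\]

\emph{Matching the gap.} Let $r$ be the least positive integer congruent to $1$ modulo $2(Q-1)$ for which
\[
k_0:=7sr+7b-\Delta>7\ell d .
\]
The value $r=1$ fails, so minimality gives $k_0\le7\ell d+14s(Q-1)=o(\nu)$. Also $h=7sr=\Delta+k_0-7b\ge\Delta\ge\delta\nu$. Thus $k_0\le h/2$ when $\nu_0$ is large enough. Proposition~\ref{prop:gab} gives an equivalent instance of dimension $k_0$. Its gap is $h+7b-k_0=\Delta$, and its excess is
\[
e_0=k_0+7s-14b=o(\nu).
\]

\emph{Matching the dimension and the excess.} For large $\nu_0$ we have $k_0\le k$ and $e_0\le e$. Apply Lemma~\ref{lem:pad} repeatedly to raise $k_0$ to $k$ and $e_0$ to $e$. This takes at most
\[
k/\Delta+e/\Delta+2=n/\Delta\le1/\delta
\]
steps. The triple $(k,\Delta,e)$ determines $n$ and $t$, so the final instance has the prescribed parameters. Its extension degree is at most $4^{1/\delta}\cdot2h(Q-1)\le4^{1/\delta}q^7n$. Every step is deterministic and takes time polynomial in $n$.\qed
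\end{proof}

\begin{table}[ht]
\centering
\caption{Sizes along the reduction for $L$ clauses, with $q$, $\delta$ and $D$ fixed.}
\begin{tabular}{@{}l@{\qquad}l@{\qquad}l@{}}
\toprule
Object & Size & Source\\
\midrule
matrix system & order $O(\sqrt L)$, length $O(L^{4/D})$ & Proposition~\ref{prop:sat}\\
seven implications & $s=O(L^{1/2+8/D})$ & Proposition~\ref{prop:lfd}\\
first code & dimension and excess $O(s)$, gap $\Delta$ & Proposition~\ref{prop:gab}\\
final code & prescribed $(n,k,t)$, $m=O(n)$ & Lemma~\ref{lem:pad}\\
\bottomrule
\end{tabular}
\end{table}

\section{Consequences}\label{sec:cons}

\subsection{Complexity consequences}

In this section $q$ and a rational $R\in(0,1)$ are fixed, and $k=\lfloor Rn\rfloor$. A decoder that finds a codeword within distance $t$ whenever there is one also decides $\GabDec$. The lower bounds therefore apply to such decoders, and to maximum-likelihood decoders.

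\begin{corollary}\label{cor:main}
Let $\rho$ be rational with $(1-R)/2<\rho<1-R$, and let $t=\lfloor\rho n\rfloor$. There is a constant $c$ such that $\GabDec$, restricted to these parameters and to $m\le cn$, can be solved in time $2^{O(n^2)}$ but, under ETH, not in time $2^{O(n^{2-\varepsilon})}$ for any $\varepsilon>0$.
\end{corollary}

\begin{proof}
The upper bound is Lemma~\ref{lem:upper}. For the lower bound, we may assume $\varepsilon<1$. Apply Theorem~\ref{thm:main} with $\delta=1-R-\rho$ and with $\varepsilon/2$ in place of $\varepsilon$. Here $\nu=\Theta(n)$, so $L$ clauses fit into length $n=O(L^{1/(2-\varepsilon/2)})$. Then $n^{2-\varepsilon}=o(L)$, and the algorithm would solve 3-SAT in time $2^{o(L)}$.\qed
\end{proof}

\begin{corollary}\label{cor:small}
Consider $\GabDec$ at radius $t=\lfloor(n-k)/2\rfloor+\xi(n)$, with $m\le cn$ for a sufficiently large constant $c$. Let $\alpha$ be a fixed rational.
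\begin{enumerate}
\item If $\xi(n)=\lceil n^\alpha\rceil$ with $0<\alpha<1$, the problem is NP-complete.
\item If $\xi(n)=\lceil(\log_2n)^\alpha\rceil$ with $\alpha>1/2$, the problem is not in P under ETH.
\end{enumerate}
\end{corollary}

\begin{proof}
For large $n$ we have $\Delta\ge(1-R)n/3$ and $\nu\ge\xi(n)$. In the first case, Theorem~\ref{thm:main} applies with $n$ polynomial in $L$, and a codeword is a certificate. In the second, choose $\varepsilon$ with $\alpha'=\alpha(2-\varepsilon)>1$ and take $n=2^{\lceil L^{1/\alpha'}\rceil}$. Then $L\le\nu^{2-\varepsilon}$, and any polynomial in $n$ is $2^{o(L)}$.\qed
\end{proof}

\begin{corollary}\label{cor:rsd}
Under ETH, neither $\mathsf{RSD}$ nor $\mathsf{RMD}$ can be solved in time $2^{O(n^{2-\varepsilon})}$ for any $\varepsilon>0$, even for codes of rate $R+o(1)$ with $m=O(n)$.
\end{corollary}

\begin{proof}
The instances of Corollary~\ref{cor:main} are instances of $\mathsf{RSD}$. For $\mathsf{RMD}$ we argue as in \cite{Gab26}. If $y$ is a codeword, the answer is yes. Otherwise adjoin $y$ to the code. Non-zero words of the old code have rank at least $n-k+1>t$, and every other word is a non-zero multiple of some $y-f(g)$. So the new code has minimum distance at most $t$ exactly for yes-instances.\qed
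\end{proof}

\subsection{Comparison with the Hamming metric}

Reed--Solomon codes behave very differently. They can be decoded in polynomial time up to the Johnson radius \cite{GS99}. Over sufficiently large prime fields they can be decoded, in time polynomial in the field size, at every constant relative radius below $1-R$ \cite{BCP+26}. That range contains the whole interval of Corollary~\ref{cor:main}. Moreover, no linear code in the Hamming metric can satisfy a bound like ours, since trying all agreement sets takes $2^n$ rounds of linear algebra. In the rank metric there are $q^{\Theta(n^2)}$ candidate agreement spaces. Under ETH, the algebraic structure of Gabidulin codes does not reduce this exponent by any fixed power of $n$ in the worst case.

\section{Discussion and open questions}\label{sec:disc}

\paragraph{Square codes.} Our ratio $m/n$ is bounded but large. We need $E$ to be a proper subfield in order to make close codewords block diagonal, and each padding step uses a further extension. The proof gives nothing for $m=n$.

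\paragraph{Small excess.} At constant rate and excess $e$, Theorem~\ref{thm:main} encodes $e^{2-\varepsilon}$ clauses, whereas Lemma~\ref{lem:upper} has exponent $O(en)$. These nearly match only when $e$ is close to linear in $n$. We do not know whether every additional error costs a factor $2^{\Omega(n)}$.

\paragraph{Random errors.} All our bounds concern the worst case, and our received words are highly structured. They show that a near-quadratic exponent is unavoidable for a general decoder under ETH. They do not establish the security of any cryptosystem.

\section{Conclusion}

For fixed $q$ and $m=O(n)$, and under ETH, decoding Gabidulin codes of constant rate has worst-case complexity $2^{n^{2-o(1)}}$ at every constant relative radius strictly between half the minimum distance and the covering radius. The agreement space carries a matrix solution of the formula, and the codeword carries the maps that certify it. The Ramanujan property guarantees that such a codeword exists just beyond the unique-decoding radius.

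\end{document}
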